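# On the distance from approximate solutions of the phase retrieval problem to zero-flipping in the Paley-Wiener class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two functions in the Paley-Wiener class $PW_L$ have the same modulus exactly when they are related by zero-flipping. We ask whether this description is itself stable: if the moduli are only close, are the two functions close to a pair related by zero-flipping? We show that they are, uniformly, once the band is enlarged by an arbitrarily small amount. If $f,g\in PW_L$ are normalized and $\||f|-|g|\|_2\le\varepsilon$, then for every $L'>L$ such a pair exists in $PW_{L'}$ within distance $\varepsilon^{1/4}$, up to a logarithmic factor. We then show that the exponent $1/4$ cannot be replaced by any number larger than $1/3$, however large $L'$ is.

## 1. Introduction

Phase retrieval consists in determining a function from its modulus and some prior information, such as the support of its Fourier transform. It arises in crystallography, optics and astronomy, where only intensities are recorded; see the survey [10]. Since measurements are inexact, one also needs to know which functions have *almost* the prescribed modulus. In infinite dimensions phase retrieval is never uniformly stable [3, 6], and some effort has gone into finding the causes. For real-valued problems, all instabilities come from functions that split into two almost disjointly supported parts [2, 3]. For the Gabor transform, stability is controlled by a Cheeger constant [11]. In these results the exact problem is uniquely solvable up to a constant factor.

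The situation is different in the complex Paley-Wiener class $PW_L$. If $f,g\in PW_L$ satisfy $|f|=|g|$ on $\mathbb R$, then
$$f(z)\overline{f(\bar z)}=g(z)\overline{g(\bar z)},\qquad z\in\mathbb C.$$
From this, Akutowicz [1], Walther [18] and Hofstetter [13] deduced that, up to a factor $ce^{i\gamma z}$ with $|c|=1$ and $\gamma\in\mathbb R$, the function $g$ comes from conjugating some of the zeros in the Hadamard product of $f$. This operation is known as *zero-flipping*. Jaming, Kellay and Perez [14] estimated how far a single flip moves $f$, and what happens when the flipped point is not quite a zero. In the latter case the modulus is preserved but the function leaves $PW_L$.

Inexact flipping thus gives inexact solutions. Our question goes in the opposite direction: *is every approximate solution explained by zero-flipping?*

One cannot expect $g$ to be close to a flip of $f$ itself. Let $s(x)=\sin(\pi x)/(\pi x)$ and, for large even $N$, let
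$$f=s(\cdot+N)+s+s(\cdot-N),\qquad g=s(\cdot+N)+s-s(\cdot-N).$$
Then $\||f|-|g|\|_2\to0$. All zeros of $f$ are real, so the only bandlimited functions with modulus $|f|$ are the $ce^{i\gamma x}f$. They stay away from $g$, since we would need both $e^{-i\gamma N}\to1$ and $e^{i\gamma N}\to-1$. We therefore let both functions move, and consider
$$\operatorname{dist}_{L'}(f,g)=\inf\big\{\|f-f_1\|_2+\|g-g_1\|_2:\ f_1,g_1\in PW_{L'},\ |f_1|=|g_1|\text{ on }\mathbb R\big\}.$$

Our main result (Theorem 3.3) implies that for all $L'>L$ and $0<\nu<1/4$,
$$\operatorname{dist}_{L'}(f,g)\le C(\nu,L'/L)\,\big\||f|-|g|\big\|_2^{\nu}\tag{1}$$
whenever $f,g\in PW_L$ and $\|f\|_2+\|g\|_2\le1$. Nothing is assumed about the zeros or the decay of $f$ and $g$. As the equation $|f|^2=|g|^2$ is quadratic, one might expect $\nu=1/2$ to be admissible. We show that (1) in fact fails for every $\nu>1/3$ (Theorem 3.6).

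For polynomials of a fixed degree, the pairs of equal modulus form the incidence variety described by Edidin [7]. Łojasiewicz's inequality then gives an estimate like (1), but with an exponent and a constant that depend on the degree. Such inequalities for power series are the subject of strong Artin approximation [15]. Steinerberger's estimate [17] holds in infinite dimensions, but its right-hand side involves $f-g$ as well as the moduli. Near-ambiguities of two-dimensional images are studied in [4, 16]. We know of no earlier uniform bound for $\operatorname{dist}_{L'}$, even without a rate.

The proof has to decide which zeros to flip in regions where $f$ and $g$ are so small that their zeros are unrelated. We do this with a weighted, conjugation-invariant form of Mills' lemma, which Hoffman used to factor Blaschke products ([12], see also [9, Chapter X]).

Section 2 fixes the notation and recasts the problem in terms of $2\times2$ matrices. The results are stated and proved in Section 3.

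## 2. Preliminaries

We write $z=x+iy$, and $\Delta(z,r)$ is the open disc with center $z$ and radius $r$. The class $PW_L$ consists of the $f\in L^2(\mathbb R)$ whose (unitary) Fourier transform is supported in $[-L,L]$. Equivalently, it consists of the entire functions of exponential type at most $L$ that lie in $L^2(\mathbb R)$. The Plancherel-Pólya inequality [5] states that if $\Phi$ has exponential type at most $L$, then
$$\|\Phi(\cdot+iy)\|_s\le e^{L|y|}\|\Phi\|_s,\qquad s=1,2.\tag{2}$$
We also use the modulus of continuity $\omega_2(F;h)=\sup_{|t|\le h}\|F(\cdot-t)-F\|_2$.

Put $F^*(z)=\overline{F(\bar z)}$, and call $F$ *real* if $F^*=F$. The functions $\mathcal RF=(F+F^*)/2$ and $\mathcal IF=(F-F^*)/2i$ are real. The *matrix of the pair* $(F,G)$ is
$$M=\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}\mathcal R(F+G)&\mathcal I(F+G)\\ \mathcal I(G-F)&\mathcal R(F-G)\end{pmatrix}.$$
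This is an $\mathbb R$-linear bijection onto the matrices of real functions, with $2F=a+d+i(b-c)$ and $2G=a-d+i(b+c)$. Moreover,
$$a+ib=F+G,\qquad a+ic=F^*+G,\qquad\det M=FF^*-GG^*.\tag{3}$$
Hence $|F|=|G|$ on $\mathbb R$ if and only if $\det M=0$. Vectors and matrices carry the Euclidean norm, and $\xi\otimes\eta=(\xi_i\eta_j)_{i,j}$.

The function $\tanh(\pi z/4Y)$ maps the strip $\mathcal S_Y=\{|y|<Y\}$ conformally onto the unit disc. We use it to transfer Blaschke products and the pseudohyperbolic distance $\varrho$ to $\mathcal S_Y$. A normalized Blaschke product with conjugation-invariant zero set is real, and
$$\lim_{w\to z}\frac{\varrho(z,w)}{|z-w|}=\frac{\pi}{4Y\cos(\pi y/2Y)}\ge\frac1{2Y},\qquad \varrho(z,\bar z)=\sin\frac{\pi|y|}{2Y}\ge\frac{|y|}Y.\tag{4}$$
Finally, we set $\langle z\rangle=|y|$ if $y\ne0$ and $\langle z\rangle=1$ if $y=0$. Except in Section 3.3, $C$ denotes a positive absolute constant whose value may vary.

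## 3. Results

### 3.1. Splitting and moving zeros

We begin with two lemmas. The first is the variant of Mills' lemma mentioned above.

**Lemma 3.1.** *Let $Y\ge1$. Let $\Pi$ be real, holomorphic near $\overline{\mathcal S_Y}$ and bounded on $\mathcal S_Y$. Assume that its zeros in $\mathcal S_Y$ are simple, and denote their set by $Z$. Let $\mu_1,\mu_2:Z\to[0,\infty)$ satisfy $\mu_j(\bar z)=\mu_j(z)$. Then $\Pi=\Pi_1\Pi_2$, where each $\Pi_j$ is real and holomorphic in $\mathcal S_Y$ and has the following properties:*

1. *$|\Pi_j|^2\le\sup_{\mathcal S_Y}|\Pi|$;*
2. *$\Pi_j$ extends holomorphically across the boundary points where $\Pi\neq0$, and $|\Pi_j|^2=|\Pi|$ at these points;*
3. *at every zero $z\in\mathcal S_Y$ of $\Pi_j$,*
$$\frac{\mu_j(z)^2}{|\Pi_j'(z)|^2}\le\frac{2Y^2\mu_1(z)\mu_2(z)}{\langle z\rangle\,|\Pi'(z)|}.\tag{5}$$

*Proof.* Enumerate the orbits $\{z,\bar z\}$ in $Z$. Distribute the first $n$ orbits between two sets $Z_1,Z_2$ so as to maximize
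$$\prod_{j=1,2}\ \Bigg(\prod_{\substack{\{z,w\}\subset Z_j\\ w\ne z,\bar z}}\varrho(z,w)\ \prod_{z\in Z_j}\frac1{\mu_j(z)+1/n}\Bigg).$$
Moving the orbit of a point $z\in Z_1$ to $Z_2$ does not increase this quantity. Since $\varrho(\bar z,\bar w)=\varrho(z,w)$, this means that
$$\big(\mu_1(z)+\tfrac1n\big)\prod_{w\in Z_2}\varrho(z,w)\le\big(\mu_2(z)+\tfrac1n\big)\prod_{w\in Z_1\setminus\{z,\bar z\}}\varrho(z,w).$$
Let $n\to\infty$ along a subsequence for which every orbit eventually stays in the same set. By the Blaschke condition and dominated convergence, the inequality holds for the limit partition $Z=Z_1\cup Z_2$, without the terms $1/n$. If $B_j$ is the Blaschke product of $Z_j$, then (4) gives
$$\mu_1(z)|B_2(z)|\le2Y^2\langle z\rangle^{-1}\mu_2(z)|B_1'(z)|,\qquad z\in Z_1,\tag{6}$$
and symmetrically on $Z_2$.

Write $\Pi=\pm B_1B_2O$, with $O$ zero-free and positive on $\mathbb R$. Put $\Pi_1=B_1\sqrt O$ and $\Pi_2=\pm B_2\sqrt O$. Property 1 holds because $\sup|O|=\sup|\Pi|$. As $Z$ has no finite accumulation point, each $B_j$ extends across the boundary lines with modulus one there, which gives property 2. Finally, (6) remains true with $\Pi_j$ in place of $B_j$. Multiplying it by $\mu_1/(|\Pi_1'|^2|\Pi_2|)$ gives (5). ∎

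To use (5) we need lower bounds for derivatives at zeros. The second lemma obtains them by showing that zeros usually move slowly under a change of phase.

**Lemma 3.2.** *Let $r,n\ge1$. Let $a,b$ be real and holomorphic near $\overline{\Delta(0,4r)}$, with $|a|,|b|\le e^n$ on this disc and $|ab'-a'b|(0)\ge e^{-n}$. Define real functions $a_\beta,b_\beta$ by $a_\beta+ib_\beta=e^{i\beta}(a+ib)$.*

*Then each $a_\beta$ has at most $Cn$ zeros in $\Delta(0,r)$. Moreover, if $0<\kappa<1$, then for all $\beta\in[0,2\pi]$ outside a set of measure at most $Cn\kappa$, each of these zeros satisfies*
$$|b_\beta(z)|\le6r\kappa^{-1}\langle z\rangle\,|a_\beta'(z)|.$$

*Proof.* After a dilation we may take $r=1$. Let $u=\lambda a+\mu b$ with $|\lambda|^2+|\mu|^2=1$. The Wronskian of $u$ and $-\bar\mu a+\bar\lambda b$ is $ab'-a'b$, so Cauchy's estimates give $\max_{|z|\le1/10}|u|\ge e^{-2n}/C$. By Jensen's formula, $u$ has at most $Cn$ zeros in $\Delta(0,3)$. The same is true of $ab'-a'b$. Hence, in $\Delta(0,3)$, the nonconstant meromorphic function
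$$\Theta=-\frac{a-ib}{a+ib}$$
takes each value at most $Cn$ times and has at most $Cn$ critical values. It maps real points into the unit circle $\mathbb T$.

Call $\omega\in\mathbb T$ *bad* if either

- $\omega$ lies within $\kappa$ of one of these critical values, or
- every circle $|z|=t$ with $2<t<3$ contains a point where $|\Theta-\omega|<\kappa$.

Take a maximal $4\kappa$-separated family $\omega_1,\dots,\omega_k$ of points of the second kind. If $k\ge2$, the image of each circle crosses each of the disjoint annuli $\kappa<|w-\omega_j|<2\kappa$. Let $E\subset\Delta(0,3)$ be the preimage of their union. Integrating over the circles and using the bound on the valence, we get
$$k\kappa\le\int_E|\Theta'|\,dA\le C\Big(\int_E|\Theta'|^2\,dA\Big)^{1/2}\le C(nk\kappa^2)^{1/2}.$$
Thus $k\le Cn$, and the bad points have measure at most $Cn\kappa$.

Suppose that $\omega=e^{2i\beta}$ is not bad, and let $z\in\Delta(0,1)$ be a zero of $a_\beta$. We may assume $b_\beta(z)\ne0$. Then $\Theta(z)=\omega$ and $|\Theta'(z)|=2|a_\beta'(z)/b_\beta(z)|$. The component $\Omega$ of $\Theta^{-1}(\Delta(\omega,\kappa))$ containing $z$ is relatively compact in $\Delta(0,3)$. So $\Theta:\Omega\to\Delta(\omega,\kappa)$ is proper and unramified, hence conformal. Its inverse $\phi$ satisfies $|\phi'(\omega)|\le3/\kappa$, which settles the case of real $z$.

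If $\Omega$ meets $\mathbb R$, then $\phi$ is real on a subarc of $\mathbb T\cap\Delta(\omega,\kappa)$. It is then real on the whole arc, and so $z\in\mathbb R$. For nonreal $z$, the function $\phi$ therefore takes its values in a half-plane. The Schwarz lemma gives $|\phi'(\omega)|\le2|y|/\kappa$, as required. ∎

### 3.2. Stability up to zero-flipping

We can now state the main result.

**Theorem 3.3.** *Let $L>0$, $0<\tau\le1$ and $0<\varepsilon\le1/10$. Let $f,g\in PW_L$ satisfy $\|f\|_2+\|g\|_2\le1$ and $\||f|-|g|\|_2\le\varepsilon$. Then*
$$\operatorname{dist}_{(1+\tau)L}(f,g)\le C\Big(\frac1\tau\log\frac1\varepsilon\Big)^{C}\varepsilon^{1/4}.$$

**Remark 3.4.** The proof only uses the weaker hypothesis $\||f|^2-|g|^2\|_1\le\varepsilon$. Also, as the dependence on $\tau$ is polynomial, the enlargement of the band may shrink with the error. Taking $\tau=\varepsilon^{c_0}$ for a small absolute constant $c_0>0$, we still get the bound $C\varepsilon^{1/5}$.

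*Proof of Theorem 3.3.* After a unitary dilation we may assume $L=1$. We also assume $(f,g)\ne(0,0)$. Set
$$\sigma=\frac\tau6,\qquad\ell=1+4\sigma,\qquad Y=\Big\lceil\frac3\sigma\log\frac1\varepsilon\Big\rceil,\qquad D=Y^2,\qquad q=1-\frac1{\log(1/\varepsilon)}.$$
Then $e^{-\sigma Y}\le\varepsilon^3$ and $\sigma Y\ge6$. Also $1/2<q<1$, $(1-q)^{-1}\le Y$ and $\varepsilon^q=e\varepsilon$. We write $A\lessapprox B$ for $A\le CY^CB$. Our aim is to approximate the matrix of $(f,g)$, after a change of phases, by a matrix of real functions in $PW_{1+\tau}$ with determinant zero.

*Step 1. A slowly varying majorant.*

Let $h_0=ff^*-gg^*$, so that $\|h_0\|_1\le\varepsilon$. For $t\in\mathbb R$ put
$$m(t)=\sup_{|z-t|\le10D}e^{-|y|}\big(|f(z)|+|g(z)|+|h_0(z)/\varepsilon|^{1/2}\big).$$
By the mean value inequality,
$$m(t)^2\le C\int_{\Delta(t,11D)}e^{-2|y|}\big(|f|^2+|g|^2+|h_0|/\varepsilon\big)\,dA,$$
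so (2) gives $\|m\|_2\le CD$. With a large absolute constant $C_0$, define the real function
$$W(z)=C_0\int_{\mathbb R}\frac{D\,m(t)}{(z-t)^2+(40D)^2}\,dt,\qquad|y|<40D.$$
It is bounded on $\mathbb R$, and $\|W\|_2\lessapprox1$. If $s\in\mathbb R$ and $|z-s|\le9D$, the two quotients $(z-t\pm40iD)/(s-t\pm40iD)$ lie within $1/4$ of $1$. For such $z$ and $s$, and for any real $s'$, the form of the kernel gives
$$\operatorname{Re}W(z)>0,\qquad C^{-1}W(s)\le|W(z)|\le CW(s),\qquad W(s')\le C\Big(1+\frac{|s-s'|}D\Big)^2W(s).\tag{7}$$
Keeping only $|t-x|\le D$ in the integral for $W(x)$, we see that, for $C_0$ large enough,
$$|f|+|g|+|h_0/\varepsilon|^{1/2}\le|W|e^{|y|}\qquad\text{on }\mathcal S_{9D}.$$

*Step 2. Random phases.*

Let $\alpha,\beta,\theta$ be uniform on $[0,2\pi]$ and let $\zeta$ be uniform on the unit disc, all independent. Put $p(z)=\sin(\ell z+\theta)$. Let $M=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be the matrix of the pair
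$$F=e^{i(\beta-\alpha)}\Big(\frac fW+\varepsilon\zeta e^{iz}\Big),\qquad G=e^{i(\beta+\alpha)}\frac gW,$$
and let $h=\det M$. By (3) and Step 1,
$$|M|\le Ce^{|y|},\qquad|h|\le4\varepsilon e^{2|y|}\qquad\text{on }\mathcal S_{9D}.\tag{8}$$
We need four facts.

**(a)** *Almost surely, the zeros of $ap$ are simple.*

Given $\alpha,\beta$, we have $a=a_1+\varepsilon|\zeta|\cos(z+\vartheta)$, where $a_1$ is fixed and $\vartheta$ is uniform and independent of $|\zeta|$. If $a_1=0$, the zeros of $a$ are simple. Otherwise $a_1$ and the cosine almost surely have no common zero. A multiple zero of $a$ then forces $-\varepsilon|\zeta|$ to be one of the countably many critical values of their quotient. Lastly, for almost every $\theta$ the zeros of $p$ avoid those of $a$.

**(b)** *For $0<|y|\le Y$, we have $\mathbb E\big[e^{|y|}/|a(z)|\big]\le C\varepsilon^{-1}(1+|y|^{-1/2})$.*

Given $\alpha,\beta$, the value $a(z)$ is uniformly distributed in an ellipse of area $\pi\varepsilon^2\cosh y\,|\sinh y|$. The mean of $1/|w|$ over a set of area $\pi r^2$ is at most $2/r$, and (b) follows.

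**(c)** *For $|y|\le1$, we have $\mathbb E|h(z)/a(z)|^q\lessapprox\sqrt\varepsilon$.*

Let $M_0$ be the value of $M(z)$ for $\alpha=\beta=0$. Then $h(z)=\det M_0$, so $|h(z)|\le|h(z)|^{1/2}|M_0|\le C\sqrt\varepsilon\,|M_0|$. Also
$$a(z)=(\cos\alpha,-\sin\alpha)\,M_0\,(\cos\beta,-\sin\beta)^T.$$
For $v\in\mathbb C^2$, taking real or imaginary parts shows that $\mathbb E|v_1\cos\beta-v_2\sin\beta|^{-q}\le C(1-q)^{-1}|v|^{-q}$. Apply this first in $\beta$, and then in $\alpha$ to the longer column of $M_0$. We obtain $\mathbb E(|M_0|/|a(z)|)^q\lessapprox1$, which proves (c).

**(d)** *For $k\in\mathbb Z$, let $Z_k$ be the set of zeros of $a$ in $\Delta(k,2D)$, and let*
$$K_k=\max_{z\in Z_k}\frac{|b(z)|+|c(z)|}{\langle z\rangle|a'(z)|}\qquad(\max\emptyset=0).$$
*There is an event $\mathcal G_k$, determined by $\alpha,\beta,\zeta$, such that $\mathbb P(\mathcal G_k)\ge1-4\varepsilon$, $\#Z_k\lessapprox1$ on $\mathcal G_k$, and $\mathbb E[\mathbf 1_{\mathcal G_k}K_k^q]\lessapprox1$.*

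Let $\mathcal G_k$ be the event that $ab'-a'b$ and $ac'-a'c$ both have modulus at least $\varepsilon^3$ at $k$. Given $\alpha,\beta$, each of these two numbers has the form $\pm\varepsilon^2(|\zeta-\zeta_0|^2-r_0)$ with $\zeta_0\in\mathbb C$ and $r_0\in\mathbb R$. So each condition fails with probability at most $2\varepsilon$.

By (3), changing $\beta$ rotates $a+ib$ and leaves the first Wronskian unchanged. Changing $\alpha$ does the same for $a+ic$ and the second Wronskian. Apply Lemma 3.2 to both pairs, with center $k$, $r=2D$ and $n=CD$. It gives the bound on $\#Z_k$, and $\mathbb P(\mathcal G_k\cap\{K_k>t\})\lessapprox1/t$ for all $t>0$. Integrating this tail bound proves (d).

*Step 3. Construction of an exact solution.*

Apply Lemma 3.1 to $\Pi=ap$, with $\mu_1=|(a,b)|$ and $\mu_2=|(a,c)|$. The real meromorphic vectors $\xi=(a,c)/\Pi_2$ and $\eta=(a,b)/\Pi_1$ satisfy
$$p\,\xi\otimes\eta=M-\frac haE_{22},\qquad E_{22}=\begin{pmatrix}0&0\\0&1\end{pmatrix}.\tag{9}$$
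At a zero $z\in\mathcal S_Y$ of $ap$, at most one of $\xi,\eta$ has a pole. This pole is simple, and (5) bounds the norm $\rho(z)$ of its residue. There are two cases.

If $p(z)=0$, then $|p'(z)|=\ell$, and $\mu_1\mu_2/|a|$ is the norm of the right-hand side of (9). Hence
$$\rho(z)^2\lessapprox1+|h(z)/a(z)|.\tag{10}$$
If $a(z)=0$, then $\mu_1\mu_2=|bc|=|h|$, so that $\mu_1\mu_2\le|h|^{1/2}(|b|+|c|)$. Also $|p(z)|\ge|\sin(\ell x+\theta)|\cosh\ell y$. Hence, by (8),
$$\rho(z)^2\lessapprox\frac{\sqrt\varepsilon\,K_k\,e^{-4\sigma|y|}}{|\sin(\ell x+\theta)|},\qquad z\in Z_k\cap\mathcal S_Y.\tag{11}$$

We now keep only the poles in $\Lambda=\{\lambda:p(\lambda)=0,\ |h(\lambda)|\le|a(\lambda)|\}$. Let
$$\psi(z)=\Big(\frac{\sin(\sigma z/2Y)}{\sigma z/2Y}\Big)^{2Y},\qquad\text{so that}\quad|\psi(z)|\le e^{\sigma|y|}\min\Big\{1,\Big(\frac D{3|z|}\Big)^{2Y}\Big\}.\tag{12}$$
Define
$$U(z)=\sum_{\lambda\in\Lambda}\frac{p(z)\,\psi(z-\lambda)}{z-\lambda}\sqrt{W(\lambda)}\,\operatorname{Res}_\lambda\xi,$$
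and define $V$ in the same way from $\eta$. We have $|p(z)/(z-\lambda)|\le\ell e^{\ell|y|}$. By (7), (10) and (12), $U$ and $V$ are therefore real entire vectors with
$$|U(z)|+|V(z)|\lessapprox\sqrt{W(x)}\,e^{(\ell+\sigma)|y|}.\tag{13}$$
At each zero of $p$, one of $U,V$ vanishes. Consequently
$$N=\frac{U\otimes V}p$$
is a matrix of real entire functions, and $\det N=0$. Outside the discs of radius $1/2$ about the zeros of $p$ we have $|p|\ge e^{\ell|y|}/C$. Using the maximum principle inside these discs, and $\ell+2\sigma=1+\tau$, we get
$$|N(z)|\lessapprox W(x)\,e^{(1+\tau)|y|}.\tag{14}$$
In particular, the entries of $N$ belong to $PW_{1+\tau}$.

*Step 4. The error on a unit square.*

Fix $k\in\mathbb Z$ and let $Q_k=[k,k+1]+i[0,1]$. Let $R_k$ be a rectangle containing $Q_k$, with horizontal sides on $y=\pm Y$. We choose its vertical sides, in terms of $\theta$ only, halfway between consecutive zeros of $p$ and at distance between $D+1$ and $D+5$ from $k$. Then $R_k\subset\Delta(k,2D)$. Put
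$$I_k=\varepsilon^3\int_{\partial R_k}\frac{e^{|y|}}{|a(z)|}\,|dz|,$$
and let $\mathcal A_k$ be the event that all zeros of $p$ in $R_k$ belong to $\Lambda$. Conditioning on $\theta$, we deduce from (b), (c) and Markov's inequality that
$$\mathbb EI_k\lessapprox\varepsilon^2,\qquad1-\mathbb P(\mathcal A_k)\lessapprox\sqrt\varepsilon.\tag{15}$$
In particular, $a$ almost surely has no zero on $\partial R_k$.

Let $w\in Q_k$ with $a(w)p(w)\ne0$. We claim that
$$|\xi(z)\psi(w-z)|\le C\varepsilon^3e^{|y|}/|a(z)|,\qquad z\in\partial R_k.\tag{16}$$
On the horizontal sides $|\Pi_2|=|ap|^{1/2}$, so the left-hand side is at most $Ce^{-\sigma Y}(e^Y/|a|)^{1/2}$. This suffices because $e^Y/|a|\ge1/C$. On the vertical sides $|p|=\cosh\ell y$, so
$$|\xi|=\frac{|(a,c)|\,|\Pi_1|}{|ap|}\le\frac{Ce^{(1+2\sigma)Y}}{|a|},\qquad|\psi(w-z)|\le Ce^{\sigma Y}9^{-Y}.$$
Since $1+4\sigma<\log9$, (16) holds there too.

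Assume that $\mathcal A_k$ holds, and apply the residue theorem in $R_k$ to
$$z\longmapsto\frac{\sqrt{W(z)}\,\xi(z)\,\psi(w-z)}{z-w}.$$
It expresses $u:=\sqrt{W(w)}\,\xi(w)-U(w)/p(w)$ in terms of three quantities:

- the terms of $U/p$ with $\lambda\notin R_k$, which are controlled by (10) and (12);
- the integral over $\partial R_k$, which is controlled by (16);
- the residues at the zeros of $a$, which are controlled by (11), where the factor $e^{-4\sigma|y|}$ absorbs the growth of $|\psi|^2$.

The same applies to $v:=\sqrt{W(w)}\,\eta(w)-V(w)/p(w)$. Together with (7), we obtain
$$|u|+|v|\lessapprox\sqrt{W(k)}\,\big(\varepsilon+I_k+X_k(w)\big),\qquad X_k(w)=\sum_{z\in Z_k}\frac{\varepsilon^{1/4}K_k^{1/2}}{|\sin(\ell x+\theta)|^{1/2}\,|w-z|}.$$
By (9), at the point $w$ we have
$$WM-N=W\frac haE_{22}+U\otimes v+u\otimes V+p\,u\otimes v.$$
On the other hand, (8) and (14) always give $|WM-N|\lessapprox W(k)$ on $Q_k$. Combining these facts with (13), we find that $|WM-N|(w)\lessapprox W(k)\,T_k(w)$, where
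$$T_k(w)=\begin{cases}\min\big\{1,\ |h(w)/a(w)|+\varepsilon+I_k+X_k(w)\big\}&\text{on }\mathcal A_k\cap\mathcal G_k,\\1&\text{otherwise.}\end{cases}$$
Note that $T_k$ does not involve the factorization of $\Pi$, which therefore need not be chosen measurably.

*Step 5. Averaging.*

We have $\mathbb E|\sin(\ell x+\theta)|^{-q}\lessapprox1$ and $\int_{Q_k}|w-z|^{-2q}\,dA(w)\lessapprox1$, uniformly in $z$. As $Z_k$, $K_k$ and $\mathcal G_k$ are independent of $\theta$, Hölder's inequality and (d) give
$$\mathbb E\Big[\mathbf 1_{\mathcal G_k}\int_{Q_k}X_k^{2q}\,dA\Big]\lessapprox\varepsilon^{q/2}\le C\sqrt\varepsilon.$$
Now $\min\{1,t\}^2\le t^s$ for $0\le s\le2$. Using this with (c), (d) and (15), we get $\mathbb E\int_{Q_k}T_k^2\,dA\lessapprox\sqrt\varepsilon$. By (7), $\sum_kW(k)^2\le C\|W\|_2^2\lessapprox1$. Hence, for some choice of $\alpha,\beta,\theta,\zeta$,
$$\int_0^1\!\!\int_{\mathbb R}|WM-N|^2\,dx\,dy\lessapprox\sqrt\varepsilon.$$

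Let $M_1$ be the matrix of $(e^{i(\beta-\alpha)}f,\,e^{i(\beta+\alpha)}g)$. Since $|WM-M_1|\le C\varepsilon W(x)$ for $0\le y\le1$, the same estimate holds for $M_1-N$. The entries of this matrix lie in $PW_2$. Choosing a suitable line $y=y_0\in[0,1]$ and returning to $\mathbb R$ by (2), we conclude that $\|M_1-N\|_2\lessapprox\varepsilon^{1/4}$.

Finally, $N$ is the matrix of a pair $(f_1,g_1)$ in $PW_{1+\tau}$, and $|f_1|=|g_1|$ because $\det N=0$. The pair $(e^{-i(\beta-\alpha)}f_1,\,e^{-i(\beta+\alpha)}g_1)$ gives the required bound. ∎

### 3.3. An upper bound for the exponent

The obstruction comes from a small cluster of zeros away from the real line. In this subsection $k\ge1$ is an integer, $n=3k+1$ and $m=2k+1$. Constants may depend on $k$, $L$ and $L'$.

Identify with $\mathbb C^{3n}$ the set of triples $(a,b,c)$ of complex polynomials with $a$ monic of degree $n$ and $\deg b,\deg c<n$. Let $\mathcal V$ be the set of triples for which the remainder of $bc$ modulo $a$ is constant, and let $\mathcal V_0$ be the set for which it is zero. Define a polynomial map $J:\mathbb C^{3n}\to\mathbb C^{3m}$ by
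$$J(a,b,c)=\Big(\oint w^j\frac{a'}a\,dw,\ \oint w^{j-1}\frac ba\,dw,\ \oint w^{j-1}\frac ca\,dw\Big)_{1\le j\le m},$$
where the contour surrounds all zeros of $a$.

**Lemma 3.5.** *There is a triple in $\mathcal V$ whose image under $J$ is not in the closure of $J(\mathcal V_0)$.*

*Proof.* A triple in $\mathcal V_0$ has the form $(a_1a_2,\,a_1b_1,\,a_2c_1)$, with $a_1,a_2$ monic, $\deg b_1<\deg a_2$ and $\deg c_1<\deg a_1$. For each value of $\deg a_1$ this involves $2n$ parameters. So the Zariski closure of $J(\mathcal V_0)$ has dimension at most $2n$.

The set $\mathcal V$ is defined by $n-1$ equations, so all its components have dimension at least $2n+1$. By the theorem on the dimension of fibres [8, Chapter 14], it suffices to find a fibre of $J|_{\mathcal V}$ consisting of one point. The Zariski closure of $J(\mathcal V)$ then has dimension at least $2n+1$.

Let $v_0=(w^{3k+1},w^{2k+1},w^{k+1})\in\mathcal V$. Suppose that $(a,b,c)=v_0+(\dot a,\dot b,\dot c)\in\mathcal V$ has the same image as $v_0$. Newton's identities give $\deg\dot a\le n-m-1=k-1$. At infinity,
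$$b/a=w^{-k}+O(w^{-m-1}),\qquad c/a=w^{-2k}+O(w^{-m-1}),$$
so $\deg\dot b,\deg\dot c\le k-1$ as well. The remainder of $bc$ modulo $a$ is then
$$bc-wa=w^{2k+1}\dot c+w^{k+1}\dot b-w\dot a+\dot b\dot c.$$
It is constant. Comparing degrees gives successively $\dot c=0$, $\dot b=0$ and $\dot a=0$. ∎

**Theorem 3.6.** *Let $L>0$ and $k\ge1$. There are $f_t,g_t\in PW_L$ with $\|f_t\|_2+\|g_t\|_2\le1$ such that, for every $L'\ge L$ and all small $t>0$,*
$$\big\||f_t|-|g_t|\big\|_2\le Ct^{6k+2}\qquad\text{and}\qquad\operatorname{dist}_{L'}(f_t,g_t)\ge C^{-1}t^{2k+1}.$$
*In particular, (1) fails for every $\nu>1/3$ and every $L'\geq L$.*

*Proof.* Take $(a,b,c)$ from Lemma 3.5, and let $d$ be the polynomial for which $ad-bc$ is a constant $\gamma$. Put $a_t(z)=t^na((z-i)/t)$, and define $b_t,c_t,d_t$ in the same way. As $t\to0$, $a_t$ tends to $(z-i)^n$ and the other three tend to $0$. Consider the real polynomials
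$$\mathbf a=a_ta_t^*,\qquad\mathbf b=b_ta_t^*+a_tb_t^*,\qquad\mathbf c=c_ta_t^*+a_tc_t^*,\qquad\mathbf d=d_ta_t^*+a_td_t^*+b_tc_t^*+c_tb_t^*.$$
They form the matrix of a pair of polynomials $(F,G)$, and
$$\mathbf{ad}-\mathbf{bc}=t^{2n}\big(\gamma\,(a_t^*)^2+\bar\gamma\,a_t^2\big).$$
On $\mathbb R$ we have $|a_t|^2=\mathbf a\le|F|+|G|$, so (3) gives $\big||F|-|G|\big|\le2|\gamma|t^{2n}$. Let $\varphi$ be a small fixed positive multiple of $\big(z^{-1}\sin\frac{Lz}{2n+1}\big)^{2n+1}$. Then $f_t=\varphi F$ and $g_t=\varphi G$ belong to $PW_L$, and they satisfy the normalization and the first estimate.

Now take a pair in $PW_{L'}$ with equal moduli, at distance at most $\delta t^m$ from $(f_t,g_t)$, where $\delta\le1$. Divide its matrix by $\varphi$, and call the entries $\mathbf a_1,\mathbf b_1,\mathbf c_1,\mathbf d_1$. They are holomorphic near the closed disc $|z-i|\le1/2$, and $\mathbf a_1\mathbf d_1=\mathbf b_1\mathbf c_1$. Point evaluations are locally uniformly bounded on $PW_{L'}$. So on this disc the entries and their derivatives differ from $\mathbf a,\mathbf b,\mathbf c,\mathbf d$ and their derivatives by at most $C\delta t^m$.

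For small $t$, Rouché's theorem gives $\mathbf a_1=\tilde au$, where $\tilde a$ is monic of degree $n$ with all its zeros in the open disc, and $u$ has no zeros in the closed disc. Let $\tilde b,\tilde c$ be the polynomials of degree less than $n$ that interpolate $\mathbf b_1/u$ and $\mathbf c_1/u$ at the zeros of $\tilde a$, with multiplicities. Then $\tilde a$ divides $\tilde b\tilde c$, so
$$\tilde v=t^{-n}(\tilde a,\tilde b,\tilde c)(i+tw)\in\mathcal V_0.$$

Modulo functions holomorphic on the disc,
$$\frac{(\tilde a',\tilde b,\tilde c)}{\tilde a}\equiv\frac{(\mathbf a_1',\mathbf b_1,\mathbf c_1)}{\mathbf a_1},\qquad\frac{(a_t',b_t,c_t)}{a_t}\equiv\frac{(\mathbf a',\mathbf b,\mathbf c)}{\mathbf a}.$$
On the circle $|z-i|=1/2$ we have $|\mathbf a|\ge1/C$, so the two right-hand sides differ there by at most $C\delta t^m$. Integrate them against powers of $z-i$ and substitute $z=i+tw$. This shows that the components of index $j$ of $J(\tilde v)$ and $J(a,b,c)$ differ by at most $C\delta t^{m-j}\le C\delta$. By Lemma 3.5, $\delta\ge1/C$, which is the second estimate.

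The last assertion follows because $(2k+1)/(6k+2)\to1/3$ as $k\to\infty$. ∎

### 3.4. Stability within the same band

A dilation brings the exact pair back into $PW_L$. The price is a modulus of continuity of the kind that appears in [14].

**Corollary 3.7.** *Under the assumptions of Theorem 3.3,*
$$\operatorname{dist}_L(f,g)\le C\Big(\frac1\tau\log\frac1\varepsilon\Big)^C\varepsilon^{1/4}+C\big(\tau+\omega_2(\widehat f;\tau L)+\omega_2(\widehat g;\tau L)\big).$$

*Proof.* Take $L=1$. The unitary operator $Su(x)=(1+\tau)^{-1/2}u(x/(1+\tau))$ maps $PW_{1+\tau}$ onto $PW_1$ and preserves equality of moduli. By Theorem 3.3, it suffices to estimate $\|Sf-f\|_2$, and likewise $\|Sg-g\|_2$.

Let $u(x)=f(x)\sin(\tau x)/(\tau x)$. By Plancherel's theorem, $\|u-f\|_2$ and $\tau\|xu\|_2$ are both at most $\omega_2(\widehat f;\tau)$. Since $xu\in PW_2$, we have $\|xu'\|_2\le2\|xu\|_2+\|u\|_2$. Differentiating in the dilation parameter gives $\|Su-u\|_2\le\tau(\|xu'\|_2+\|u\|_2)$. Hence $\|Sf-f\|_2\le4\,\omega_2(\widehat f;\tau)+2\tau$. ∎

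**Remark 3.8.** For each $L'>L$, Theorems 3.3 and 3.6 place the supremum of the admissible exponents in (1) in the interval $[1/4,1/3]$. We have not determined its value. We also do not know whether (1) holds with $L'=L$ for some $\nu>0$.

## References

[1] E. J. Akutowicz, *On the determination of the phase of a Fourier integral*, I, Trans. Amer. Math. Soc. 83 (1956); II, Proc. Amer. Math. Soc. 8 (1957).

[2] R. Alaifari, I. Daubechies, P. Grohs, R. Yin, *Stable phase retrieval in infinite dimensions*, Found. Comput. Math. 19 (2019).

[3] R. Alaifari, P. Grohs, *Phase retrieval in the general setting of continuous frames for Banach spaces*, SIAM J. Math. Anal. 49 (2017).

[4] A. Barnett, C. L. Epstein, L. Greengard, J. Magland, *Geometry of the phase retrieval problem*, arXiv:1808.10747.

[5] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[6] J. Cahill, P. G. Casazza, I. Daubechies, *Phase retrieval in infinite-dimensional Hilbert spaces*, Trans. Amer. Math. Soc. Ser. B 3 (2016).

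[7] D. Edidin, *The geometry of ambiguity in one-dimensional phase retrieval*, arXiv:1811.06963.

[8] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[9] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[10] P. Grohs, S. Koppensteiner, M. Rathmair, *Phase retrieval: uniqueness and stability*, SIAM Rev. 62 (2020).

[11] P. Grohs, M. Rathmair, *Stable Gabor phase retrieval and spectral clustering*, Comm. Pure Appl. Math. 72 (2019).

[12] K. Hoffman, *Bounded analytic functions and Gleason parts*, Ann. of Math. 86 (1967).

[13] E. Hofstetter, *Construction of time-limited functions with specified autocorrelation functions*, IEEE Trans. Inform. Theory 10 (1964).

[14] Ph. Jaming, K. Kellay, R. Perez III, *On the effect of zero-flipping on the stability of the phase retrieval problem in the Paley-Wiener class*, arXiv:2103.05937.

[15] G. Rond, *Artin approximation*, arXiv:1506.04717.

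[16] J. H. Seldin, J. R. Fienup, *Numerical investigation of the uniqueness of phase retrieval*, J. Opt. Soc. Amer. A 7 (1990).

[17] S. Steinerberger, *On the stability of Fourier phase retrieval*, arXiv:2004.06671.

[18] A. Walther, *The question of phase retrieval in optics*, Optica Acta 10 (1963).
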